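# Uzawa algorithms can converge to a false plug and a false stress in Bingham pipe flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stress computed by exact and inexact Uzawa algorithms for Bingham flow in a circular pipe under a constant pressure drop. We use continuous linear elements on explicit quasi-uniform staggered meshes, which depend on an angle $\beta\in(0,\pi/2)$. As $h\to0$, the radius of the discrete plug tends to $R\cos\beta$ instead of the true radius $R$, and the discrete multipliers stay away from all exact multipliers in $L^2$. Under the step size condition of Cheng and Han, inexact iterates started near an exact solution remain near it for $e^{o(1/h)}$ steps, but eventually leave. For the exact algorithm started from zero, we find the explicit front along which the false stress enters the plug. Its $n$th multiplier tends to the true radial one, as $n\to\infty$ and $h\to0$, if and only if $h\log n\to0$.

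*Keywords:* Uzawa algorithm; Variational inequality of the second kind; Bingham fluid; Yield surface

## 1. Introduction

The steady flow of a Bingham fluid along a pipe with cross section $\Omega\subset\mathbb R^2$ is a basic variational inequality of the second kind [6,8]. Normalize the viscosity and the yield stress to one, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The velocity $u$ minimizes
$$J(v)=\tfrac12\|\nabla v\|^2+\int_\Omega|\nabla v|\,dx-l(v),\qquad l(v)=(f,v),$$
over $V=H_0^1(\Omega)$. Let $\Lambda$ be the set of vector fields with $|\mu|\le1$ a.e., and put $\mathscr P\mu=\mu/\max(1,|\mu|)$. Then $u$ is characterized by the existence of $\lambda\in\Lambda$ such that
$$(\nabla u+\lambda,\nabla v)=l(v)\quad\forall v\in V,\qquad \lambda\cdot\nabla u=|\nabla u|.\tag{1.1}$$
We denote the set of these multipliers by $\mathcal M$. The shear stress is $\nabla u+\lambda$. In the rigid zone $\{\nabla u=0\}$ it is generally not unique.

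Replacing $V$ by a space $V_h$ of continuous linear elements defines $u_h$ and a set $\mathcal M_h$ of discrete multipliers. Starting from $u_h^0\in V_h$ and $\lambda_h^0\in\Lambda$, the Uzawa algorithms compute $u_h^{n+1}\in V_h$ and $\lambda_h^{n+1}$ from
$$a_n(u_h^{n+1}-u_h^n,v)=l(v)-(\nabla u_h^n+\lambda_h^n,\nabla v)\quad\forall v\in V_h,\tag{1.2}$$
$$\lambda_h^{n+1}=\mathscr P(\lambda_h^n+\rho\nabla u_h^{n+1}).\tag{1.3}$$
Here the $a_n$ are symmetric bilinear forms, and we assume
$$\|\nabla v\|^2\le a_n(v,v)\le\omega\|\nabla v\|^2,\qquad 1\le\omega<5,\qquad 0<\rho<\tfrac12(5-\omega).\tag{1.4}$$
The exact algorithm is the case $\omega=1$. The forms may depend on the iterates, so both the linear and the non-linear inexact algorithms of Cheng and Han [4] are included. They proved that $u_h^n\to u_h$ under (1.4).

The convergence of the velocity is well understood. Finite element error estimates are given in [8], and for a non-conforming method in [3]. Rates in $n$ for dual gradient methods are given in [10]. Less is known about the multiplier. Weak limit points of discrete multipliers belong to $\mathcal M$, as one sees by passing to the limit in the discrete equations, and [9] estimates the multiplier of mixed methods in a mesh-dependent norm.

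Yet a main reason for using algorithms such as (1.2)–(1.3) is to locate the rigid zone, which regularized models may misrepresent [7,10]. It is therefore natural to ask whether these algorithms, run to convergence on finer and finer meshes, produce the right rigid zone and a right stress. We know of no earlier answer. The closest work is that of Caillaud and Chambolle [2] on finite difference approximations of the total variation. They study the smearing of a diagonal jump through a one-dimensional problem, and we use a reduction of the same kind. The smeared layer in that problem shrinks with $h$, whereas the defect found here does not.

In this paper we show that the answer is negative, already for a circular pipe with constant $f$, on a family of quasi-uniform staggered meshes. In Section 2 we prove that a quarter of the area of the plug is lost when the staggered triangles are asymptotically equilateral, and half when they are right-angled. Any fraction in $(0,1)$ can be lost. In Section 3 we show that on these meshes the exact solutions are metastable for all algorithms satisfying (1.4). In Section 4 we determine the multiplier of the exact algorithm, started from zero, on every time scale $n=e^{t/h}$.

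## 2. The discrete plug and the discrete stress

Let $r=|x|$, and let $B_a$ be the disc $\{r<a\}$. We take $\Omega=B_1$ and $f=2/R$ with $0<R<1$. A solution of (1.1) is given by
$$\sigma=-x/R,\qquad \lambda=\mathscr P\sigma,\qquad\nabla u=\sigma-\lambda .$$
The plug is $B_R$. From now on $\lambda$ denotes this radial multiplier.

Fix $\beta\in(0,\pi/2)$ and $0<r_0<R\cos\beta$. For a large integer $N$, define $h$ and $q$ by
$$h=\frac\pi N,\qquad\frac{1-q}{1+q}=\tan\beta\,\tan\frac h2,\qquad\text{so that}\quad\log q=-h\tan\beta+O(h^3).\tag{2.1}$$
Let $S$ be the largest integer with $q^S\ge r_0$. For $0\le s\le S$, *ring* $s$ consists of the $N$ nodes $z_{s,j}=q^se^{\mathrm ijh}$ with $j\equiv s\pmod 2$. The mesh has three parts.

- For $1\le s\le S-1$, the *layer* $L_s$ is the union of the $2N$ triangles $z_{s-1,j}\,z_{s,j\pm1}\,z_{s+1,j}$. Each has one radial edge, and the opposite angle is $2\beta$ by (2.1).
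- The end layers $L_0$ and $L_S$ consist of the triangles $z_{0,j-1}z_{0,j+1}z_{1,j}$ and $z_{S,j-1}z_{S,j+1}z_{S-1,j}$.
- The remaining $N$-gon, called the *core*, carries any regular quasi-uniform triangulation of size comparable to $h$, with no further nodes on its boundary.

This is a regular quasi-uniform family on inscribed polygons $\Omega_h$, so $\|\nabla(u_h-u)\|\to0$ [8]. Discrete fields and their norms are taken on $\Omega_h$. All statements are for sufficiently small $h$, and $c,C$ denote positive constants independent of $h$ and $n$. We put
$$m_s=q^s/R,\qquad\kappa=\cos2\beta,$$
and note that $ch\le|L_s|\le Ch$.

For $1\le s\le S$, let $\ell_s$ be the length of the edges joining rings $s-1$ and $s$. Let $\psi_s\in V_h$ vanish on rings $0,\dots,s-1$ and equal $\ell_s\sin2\beta$ at all other nodes. Its gradient is supported in $L_{s-1}\cup L_s$. Let $W_h$ be the span of the $\psi_s$.

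On a triangle of $L_s$, $1\le s\le S-1$, the vectors $d_1=\nabla\psi_s$ and $d_2=\nabla\psi_{s+1}$ have unit length, and
$$d_1\cdot d_2=\kappa,\qquad d_{1,2}=\cos\beta\;e_1\pm\sin\beta\;e_2+O(h).\tag{2.2}$$
Here $e_1$ is the unit vector along the radial edge towards the origin, and $e_2$ is the unit normal of that edge pointing into the triangle. Thus $e_2$ changes sign across each radial edge.

Outside the core, the mesh is invariant under the group $G$ generated by the reflections in the lines $\arg z=jh$. Let $\mathcal S$ be the set of vector fields that equal $\sigma$ in the core, and are piecewise constant and $G$-equivariant outside it. Let $\bar\sigma\in\mathcal S$ be the elementwise mean of $\sigma$ outside the core. Then $(\bar\sigma,\nabla v)=l(v)$ on $V_h$. For a field $\mu$, define $U(\mu)\in V_h$ by
$$(\nabla U(\mu)+\mu,\nabla v)=l(v)\quad\forall v\in V_h .$$

**Lemma 2.1.** *If $\tau\in\mathcal S$ and $(\tau,\nabla v)=l(v)$ for all $v\in W_h$, then this holds for all $v\in V_h$. Moreover, $U(\mathcal S)\subset W_h$, $u_h\in W_h$, and $\mathcal M_h\cap\mathcal S\ne\emptyset$.*

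**Proof.** The functional $v\mapsto(\tau-\bar\sigma,\nabla v)$ vanishes on the nodal basis functions interior to the core. By symmetry, it takes a single value on the nodal basis functions of any one ring $s\ge1$. Their sum agrees outside the core with an element of $W_h$, so this value is zero. This proves the first claim. Applying it to $\mu+\nabla w$, where $w$ is the Galerkin approximation of $U(\mu)$ in $W_h$, gives the second.

Now let $w$ minimize $J$ over $W_h$. Take a piecewise constant multiplier for this problem outside the core and average it over $G$. Extend it by $\sigma$ to the core, where $\nabla w=0$ and $|\sigma|<1$. By the first claim, the resulting pair satisfies the optimality conditions on $V_h$. □

Fix $\lambda_h\in\mathcal M_h\cap\mathcal S$. All discrete multipliers agree with it where $\nabla u_h\ne0$. Write
$$u_h=\sum_sp_s\psi_s,\qquad g_s=|\nabla u_h|,\quad \xi_s=\lambda_h\cdot d_1,\quad\eta_s=\lambda_h\cdot d_2\quad\text{on }L_s .$$
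Then $\nabla u_h=p_sd_1+p_{s+1}d_2$ on $L_s$ for $1\le s\le S-1$.

For $\tau\in\mathcal S$ and $2\le s\le S-1$, we have $|L_{s-1}|=q^{-2}|L_s|$, so the equation $(\tau,\nabla\psi_s)=l(\psi_s)$ reads
$$(\tau\cdot d_1)|_{L_s}+q^{-2}(\tau\cdot d_2)|_{L_{s-1}}=F_s.\tag{2.3}$$
Here $F_s$ is the value of the left side for $\tau=\bar\sigma$. By similarity, $F_{s+1}=qF_s$, and by (2.2), $F_s=2m_s\cos\beta+O(h)$. Taking $\tau=\lambda_h+\nabla u_h$ gives
$$\xi_s+\eta_{s-1}=2m_s\cos\beta+O(h+g_{s-1}+g_s).\tag{2.4}$$
We control the error term with exponential weights, in the manner of Agmon [1].

**Lemma 2.2.** *For small $\varepsilon>0$ and $h\le\varepsilon^2$, we have $g_j\le C\sqrt\varepsilon$ whenever $m_j\le1+\varepsilon$, with $C$ independent of $\varepsilon$. For fixed $\delta>0$, we have $g_j\le e^{-c/h}$ whenever $m_j\le1-\delta$.*

**Proof.** Put $\theta_s=(1+\varepsilon)^{-|s-j|}$ and $v=\sum_s\theta_sp_s\psi_s$. On $L_s$,
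$$|\nabla v-\theta_s\nabla u_h|\le C\varepsilon\theta_sg_s,\qquad|\bar\sigma|\le m_s+Ch.$$
For small $\varepsilon$ and $h\le\varepsilon$, it follows that
$$0=(\nabla u_h+\lambda_h-\bar\sigma,\nabla v)\ge\sum_s|L_s|\,\theta_sg_s\big(\tfrac12g_s+1-m_s-C_1\varepsilon\big).$$
Since $g(\frac12g-y)\ge\frac14g^2-y_+^2$ for $g\ge0$, we obtain
$$g_j^2\le C\sum_s(1+\varepsilon)^{-|s-j|}(m_s-1+C_1\varepsilon)_+^2 .$$
If $m_j\le1+\varepsilon$, then $m_s-1\le\varepsilon+Ch|s-j|$, and the sum is at most $C(\varepsilon+h^2\varepsilon^{-3})$. If $m_j\le1-\delta$, fix $\varepsilon\le\delta/(2C_1)$. Then only terms with $|s-j|\ge c/h$ remain. □

Let $A=\{R\cos\beta<r<R\}$. On $A$ define the oscillating field
$$w_h=\sqrt{1-r^2/R^2}\;e_2$$
and the function
$$\Phi(r)=\cot\beta\int_r^R\log H\Big(\arccos\frac yR\Big)\frac{dy}y,\qquad H(\varphi)=\frac{\sin(\beta+\varphi)}{\sin(\beta-\varphi)}.$$
It is strictly decreasing, with $\Phi(R)=0$ and
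$$t_*:=\Phi(R\cos\beta)=\beta^2\cot\beta.\tag{2.5}$$
To verify (2.5), put $b=\tan\beta$, substitute $\tan\arccos(y/R)=bx$, and integrate by parts. This gives
$$b\,t_*=\int_0^1\frac{b^2x}{1+b^2x^2}\log\frac{1+x}{1-x}\,dx=\int_0^1\log\frac{1+b^2}{1+b^2x^2}\,\frac{dx}{1-x^2}.$$
The last integral vanishes at $b=0$ and has derivative $2\arctan b/(1+b^2)$, so it equals $\beta^2$.

For $t\in[0,\infty]$, define $r(t)\in[R\cos\beta,R]$ by $\Phi(r(t))=\min(t,t_*)$.

**Theorem 2.3.** *On the meshes above, the following hold as $h\to0$.*

(a) *The set $\{x\in B_R:\nabla u_h=0\}$ lies between the discs of radii $R\cos\beta\pm Ch$. The area of the rest of the discrete rigid zone tends to zero.*

(b) *Uniformly on compact subsets of $A$,*
$$\lambda_h=\lambda+w_h+O(h),\qquad h\log|\nabla u_h|\to-\Phi(r).$$

(c) *For each closed concentric annulus $K\subset A$ of positive width, there is $c>0$ such that*
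$$\|\mu_h-\mu\|_{L^2(K)}\ge c\qquad\forall\mu_h\in\mathcal M_h,\ \mu\in\mathcal M .$$

**Proof.** Choose $m_-$ with $\max(r_0/R,\kappa/\cos\beta)<m_-<\cos\beta$. Fix a small $\varepsilon>0$ and let $I=\{s:m_-\le m_s\le1+\varepsilon\}$.

*Step 1: $p_s\ge0$ for $s\in I$.* If $\kappa\le0$, replacing every $p_s$ by $|p_s|$ does not increase $J$, and the claim follows from uniqueness.

Let $\kappa>0$. A unit vector $e=xd_1+yd_2$ with $x<0$ satisfies
$$e\cdot d_1=\kappa\,e\cdot d_2+(1-\kappa^2)x<\kappa.$$
The same holds with $d_1$ and $d_2$ exchanged. Hence $p_s<0$ would give $\xi_s+\eta_{s-1}<2\kappa$. As $2\kappa<2m_-\cos\beta$, this contradicts (2.4) and Lemma 2.2.

Whenever $p_s>0$ and $p_{s+1}\ge0$, there is an angle $\alpha_s\in(-\beta,\beta]$ such that, on $L_s$,
$$\lambda_h=\frac{\sin(\beta+\alpha_s)\,d_1+\sin(\beta-\alpha_s)\,d_2}{\sin2\beta}.\tag{2.6}$$
In that case
$$\xi_s=\cos(\beta-\alpha_s),\qquad\eta_s=\cos(\beta+\alpha_s)\ge\kappa,\qquad\frac{p_{s+1}}{p_s}=\frac{\sin(\beta-\alpha_s)}{\sin(\beta+\alpha_s)}.\tag{2.7}$$

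*Step 2: the last yielded layer.* Since $\nabla u_h\to\nabla u$ and $|\nabla u|=(r/R-1)_+$, there is an index $j$ with $1+\varepsilon/2\le m_j\le1+\varepsilon$ and $p_j\ge\varepsilon/8$.

Suppose that $p_s>0$ for all $s\in I$ with $s\ge j$. For all these indices except possibly the last, (2.7) gives
$$\xi_s+\eta_s=2\cos\beta\cos\alpha_s\ge2\cos^2\beta.$$
Summing (2.4) over the indices with $m_-\le m_s\le\cos\beta$ then gives $\sum(\cos\beta-m_s)\le C$. This is false, because the sum is of order $1/h$.

So there is a first index $k+1>j$ in $I$ with $p_{k+1}=0$. Then $\alpha_k=\beta$, $\xi_k=1$ and $\eta_k=\kappa$. Since $\xi_{k+1}\le1$, equation (2.4) at $s=k+1$ yields
$$2m_{k+1}\cos\beta\le1+\kappa+O(h+g_k+g_{k+1}),\qquad 1+\kappa=2\cos^2\beta .$$
By the first part of Lemma 2.2, $m_k\le\cos\beta+C\sqrt\varepsilon<1$, and in particular $k>j$. The second part now improves this to $m_k\le\cos\beta+Ch$. Equation (2.4) at $s=k$, with $\eta_{k-1}\ge\kappa$, gives the reverse bound. Therefore
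$$m_k=\cos\beta+O(h).\tag{2.8}$$

Let $v=\sum_{s>k}p_s\psi_s$. As $p_{k+1}=0$, its gradient equals $\nabla u_h$ on the layers with $s>k$ and vanishes elsewhere. Hence
$$0=(\nabla u_h+\lambda_h-\bar\sigma,\nabla v)\ge\sum_{s>k}|L_s|\,g_s(g_s+1-m_s-Ch).$$
Thus $g_s=0$ for $s>k$, whereas $g_s>0$ for $j\le s\le k$. This proves the first statement of (a). The second holds because $\nabla u_h\to\nabla u\ne0$ in measure on $\{r>R\}$.

*Step 3: the angles.* Put $\varphi_s=\arccos m_s$ and
$$\Gamma(m,\alpha)=\arccos\big(2m\cos\beta-\cos(\beta-\alpha)\big)-\beta .$$
For $s\le k$ with $m_s\le1-\varepsilon$, equations (2.4) and (2.7) say that $\alpha_{s-1}=\Gamma(m_s+O(h),\alpha_s)$. The function $\Gamma$ is smooth near the points $(\cos\varphi,\varphi)$, $0<\varphi\le\beta$. At these points
$$\Gamma=\varphi,\qquad\partial_\alpha\Gamma=\frac{\sin(\beta-\varphi)}{\sin(\beta+\varphi)}\in[0,1).$$
So, as long as $|\alpha_s-\varphi_s|$ stays below a fixed small number,
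$$|\alpha_{s-1}-\varphi_{s-1}|\le(1-c_\varepsilon)|\alpha_s-\varphi_s|+C_\varepsilon h .$$
By (2.8), $\alpha_k-\varphi_k=O(h)$. Downward induction gives $\alpha_s=\varphi_s+O(h)$ throughout this range. By (2.2) and (2.6),
$$\lambda_h=\cos\varphi_s\,e_1+\sin\varphi_s\,e_2+O(h),$$
which is the first statement of (b).

*Step 4: the decay rate.* For $s\ge j$ with $m_s\ge1-\varepsilon$, equation (2.4) at $s+1$ gives $\eta_s\ge2\cos\beta-1-C\sqrt\varepsilon$. Since $2\cos\beta-1>\kappa$, (2.7) shows that $p_{s+1}/p_s\ge c$, with $c$ independent of $\varepsilon$. There are at most $C\varepsilon/h$ such indices. At the first index $i$ with $m_i<1-\varepsilon$ we therefore have
$$\tfrac18\varepsilon\,e^{-C\varepsilon/h}\le p_i\le C.$$
For $s\geq i$, and as long as $m_s-\cos\beta$ is bounded away from zero, Step 3 gives $\log(p_s/p_{s+1})=\log H(\varphi_s)+O(h)$. By (2.1), $h\sum\log H(\varphi_s)$ is a Riemann sum for the integral defining $\Phi$. Letting $h\to0$ and then $\varepsilon\to0$ proves the second statement of (b).

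*Step 5: proof of* (c). We use edge bubbles [11]. For a radial edge $E$ whose two triangles lie in $K$, let $b_E$ be the product of the nodal basis functions of its endpoints. On either triangle $T$ we have $\int_Te_2\cdot\nabla b_E\,dx=-|E|/6$. The function $v=\sum_E|E|\,b_E\in V$ is supported in $K$ and has $|\nabla v|\le C$. For $\mu\in\mathcal M$ we have $(\mu-\lambda,\nabla v)=0$, and $\mu_h=\lambda_h$ on $K$. Hence
$$(\mu_h-\mu,\nabla v)=(w_h,\nabla v)+O(h)\le-c,$$
and (c) follows from the Cauchy–Schwarz inequality. □

**Remark 2.4.** Let $\varepsilon_h\to0$ be positive tolerances with $-h\log\varepsilon_h\to t\in[0,\infty]$. By (a), (b) and the convergence of $\nabla u_h$, the set $\{|\nabla u_h|\le\varepsilon_h\}$ converges in measure to $B_{r(t)}$. A vanishing tolerance thus recovers the true plug exactly when $h\log\varepsilon_h\to0$.

## 3. Inexact Uzawa algorithms

Throughout this section, (1.4) holds with $\omega$ and $\rho$ independent of $h$. Let
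$$\nu^n=\lambda_h^n+\rho\nabla u_h^{n+1}-\lambda_h^{n+1}$$
be the part removed by the projection. It satisfies $\nu^n=|\nu^n|\lambda_h^{n+1}$.

The next lemma refines the energy argument of [4, Theorem 2.2]. It retains the projection terms and allows a comparison field that is not a discrete multiplier.

**Lemma 3.1.** *Let $\tilde\lambda\in\Lambda$ and $\tilde u=U(\tilde\lambda)$. Put $c_1=\frac12\rho(5-\omega-2\rho)$ and*
$$E_n=\|\lambda_h^n-\tilde\lambda\|^2+\tfrac12\rho(\omega-1)\|\nabla(u_h^n-\tilde u)\|^2 .$$
*Then*
$$\begin{aligned}E_{n+1}&+c_1\|\nabla(u_h^{n+1}-\tilde u)\|^2+2\int(1-|\tilde\lambda|)\,|\nu^n|\,dx\\&+2\rho\int\big(|\nabla\tilde u|-\lambda_h^{n+1}\cdot\nabla\tilde u\big)dx\le E_n+C\|\nabla(\tilde u-u_h)\|.\end{aligned}\tag{3.1}$$

**Proof.** Let $z^n=\lambda_h^n-\tilde\lambda$ and $e^n=u_h^n-\tilde u$. By (1.2) and (1.4),
$$\begin{aligned}(z^n,\nabla e^{n+1})&=\tfrac14a_n(e^n,e^n)-a_n(\tfrac12e^n-e^{n+1},\tfrac12e^n-e^{n+1})-(\nabla e^n,\nabla e^{n+1})\\&\le\tfrac14(\omega-1)\|\nabla e^n\|^2-\|\nabla e^{n+1}\|^2 .\end{aligned}$$
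The identity $z^n+\rho\nabla e^{n+1}=z^{n+1}+\nu^n-\rho\nabla\tilde u$ gives
$$\|z^n+\rho\nabla e^{n+1}\|^2\ge\|z^{n+1}\|^2+2(z^{n+1},\nu^n)-2\rho(z^{n+1},\nabla\tilde u).$$
Also $z^{n+1}\cdot\nu^n\ge(1-|\tilde\lambda|)|\nu^n|$. Together these give (3.1) with last term $2\rho\int(|\nabla\tilde u|-\tilde\lambda\cdot\nabla\tilde u)\,dx$. Replacing $\tilde u$ by $u_h$ changes this integral by at most $C\|\nabla(\tilde u-u_h)\|$. Finally,
$$\int\big(|\nabla u_h|-\tilde\lambda\cdot\nabla u_h\big)dx=(\lambda_h-\tilde\lambda,\nabla u_h)=(\nabla(\tilde u-u_h),\nabla u_h),\tag{3.2}$$
and $\|\nabla u_h\|\le C$. □

We next construct fields that are almost discrete multipliers but do not oscillate in most of the plug. Put
$$\lambda^\circ=\bar\sigma-\nabla u_h\in\mathcal S.$$
Then $U(\lambda^\circ)=u_h$. By Lemma 2.2, $\lambda^\circ=\lambda+O(h)$ on compact subsets of $B_R$.

**Lemma 3.2.** *Suppose that either $R\cos\beta<r_1<R$ and $0<t<\Phi(r_1)$, or $r_0<r_1<R\cos\beta$ and $t=\infty$. Then there is $\tilde\lambda\in\mathcal S\cap\Lambda$ such that*
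$$\tilde\lambda=\lambda^\circ\ \text{ in }B_{r_1},\qquad\tilde\lambda=\lambda_h\ \text{ outside }B_R,\qquad\|\nabla(U(\tilde\lambda)-u_h)\|\le Ce^{-t/h}.$$

**Proof.** Split $\zeta=\lambda^\circ-\lambda_h$ as $\zeta'+\zeta''$, where $\zeta'\cdot d_2=0$ and $\zeta''\cdot d_1=0$. Given numbers $\theta_s$ that equal $0$ near the wall and $1$ near the core, define
$$\mu=\lambda_h+\theta_s\zeta'+\theta_{s+1}\zeta''=(1-\theta_s)\lambda_h+\theta_s\lambda^\circ+(\theta_{s+1}-\theta_s)\zeta''\quad\text{on }L_s.\tag{3.3}$$
Set $\mu=\lambda_h$ on $L_0$, and $\mu=\lambda^\circ$ on $L_S$ and in the core. Then
$$(\mu-\lambda_h,\nabla\psi_s)=\theta_s(\zeta,\nabla\psi_s)=0,$$
so $U(\mu)=u_h$ by Lemma 2.1. It remains to respect the constraint $|\mu|\le1$.

*First case.* Choose $r_2\in(r_1,R)$ and $\gamma\in(0,1)$ with
$$\gamma\,(\Phi(r_1)-\Phi(r_2))>t.\tag{3.4}$$
On the layers between the radii $r_1$ and $r_2$, Theorem 2.3 gives $\zeta=-\sin\varphi_s\,e_2+O(h)$. By (2.2) and (2.6), for bounded $y$,
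$$\lambda_h\cdot(\zeta'+y\zeta'')=\frac{\sin\varphi_s\sin(\beta-\varphi_s)}{2\cos\beta}\,\big(y-H(\varphi_s)\big)+O(h).$$
For $y=H(\varphi_s)^\gamma$ this is at most $-c$. The choice $\theta_{s+1}=H(\varphi_s)^\gamma\theta_s$ therefore gives
$$|\mu|^2\le1-2c\theta_s+C\theta_s^2\le1\quad\text{on }L_s,$$
and $\theta_{s+1}\le1$, provided that $\theta_s\le\theta_*$ for a small constant $\theta_*$. If $\theta_*<\theta_s\le1$, the second form of (3.3) gives
$$|\mu|\le1-c\theta_*+C|\theta_{s+1}-\theta_s|.$$
We may then increase $\theta_s$ by a fixed amount per layer, and reach $1$ within a bounded number of layers.

Let $i$ be the first index with $q^i\le r_2$. Set $\theta_s=0$ for $s\le i$ and $\theta_{i+1}=e^{-t/h}$, and continue by these two rules. The product of the factors $H(\varphi_s)^\gamma$ between $r_2$ and $r_1$ is
$$\exp\big([\gamma(\Phi(r_1)-\Phi(r_2))+o(1)]/h\big).$$
By (3.4), $\theta_s$ reaches $1$ before the layers meet $B_{r_1}$, and we keep it equal to $1$ from there on. The constraint can fail only on $L_i$, where $\mu=\lambda_h+e^{-t/h}\zeta''$. Take $\tilde\lambda=\lambda_h$ on $L_i$ and $\tilde\lambda=\mu$ elsewhere. Then $\|\nabla(U(\tilde\lambda)-u_h)\|\le\|\tilde\lambda-\mu\|\le Ce^{-t/h}$.

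*Second case.* We may assume that $r_1$ is close to $R\cos\beta$. Let $k$ be as in (2.8). Let $\lambda'$ equal $\lambda_h$ on the layers with $s\le k$. For $k<s<S$, define it on $L_s$ by $\lambda'\cdot d_1=1-y_s$ and $\lambda'\cdot d_2=\kappa$, choosing $y_s$ so that $\lambda'+\nabla u_h$ satisfies (2.3). Then $y_{k+1}=1-\xi_{k+1}\in[0,Ch]$, and
$$y_s=y_{k+1}+F_{k+1}-F_s-q^{-2}\kappa p_k\qquad(s\ge k+2).$$
Since $p_k$ is exponentially small, $c(s-k-1)h\le y_s\le C(s-k)h$. Moreover,
$$|\lambda'|^2=1-2y_s+y_s^2/\sin^22\beta\quad\text{on }L_s.$$
Thus $|\lambda'|\le1$ down to the radius $r_1$, and $|\lambda'|\le1-c$ near the radius halfway between $r_1$ and $R\cos\beta$. There we apply (3.3) with $\lambda'$ in place of $\lambda_h$, letting $\theta_s$ grow from $0$ to $1$ in small fixed increments. The resulting field $\tilde\lambda$ lies in $\Lambda$ and satisfies $U(\tilde\lambda)=u_h$. □

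Since $\lambda_h\to\lambda$ in measure on $\{r>R\}$, these fields satisfy
$$\limsup_{h\to0}\|\tilde\lambda-\lambda\|^2\le4\pi(R^2-r_1^2).\tag{3.5}$$

**Theorem 3.3.** *Consider the problem and the meshes of Section 2, and any algorithm (1.2)–(1.4).*

(a) *Let $\mu\in\mathcal M$ and $\Delta_n=\|\lambda_h^n-\mu\|+\|\nabla(u_h^n-u)\|$. If $h\log n_h\to0$, then*
$$\max_{n\le n_h}\Delta_n\le C\Delta_0+o(1)\qquad(h\to0),$$
*where $C$ depends only on $\omega$ and $\rho$.*

(b) *Suppose that $\|\nabla u_h^0\|$ is bounded. For every $t>0$ there is $c>0$ such that, for small $h$, the inequality $\operatorname{dist}_{L^2}(\lambda_h^n,\mathcal M)\ge c$ holds for all but at most $e^{t/h}$ indices $n$.*

**Proof.** (a) The field $\mu-\lambda$ is bounded and divergence free, and it vanishes outside $B_R$. Hence $\mu-\lambda=\nabla^\perp\chi$ for a Lipschitz function $\chi$ that vanishes outside $B_R$. For $\varepsilon\in(0,1)$, put
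$$\tau_\varepsilon=\nabla^\perp\big(\operatorname{sign}\chi\,(|\chi|-\varepsilon)_+\big)=\mathbf 1_{\{|\chi|>\varepsilon\}}(\mu-\lambda).$$
This field is divergence free and compactly supported in $B_R$. It satisfies $|\lambda+\tau_\varepsilon|\le1$, and $\tau_\varepsilon\to\mu-\lambda$ in $L^2$ as $\varepsilon\to0$.

Choose $r_1$ with $\max(R-\varepsilon,R\cos\beta)<r_1<R$ such that $B_{r_1}$ contains the support of $\tau_\varepsilon$. Take $\tilde\lambda$ from Lemma 3.2 and put $\tilde\mu=\tilde\lambda+(1-\varepsilon)\tau_\varepsilon$. On $B_{r_1}$,
$$|\tilde\mu|\le1-\varepsilon+\varepsilon r_1/R+O(h)\le1.$$
So $\tilde\mu\in\Lambda$, and $U(\tilde\mu)=U(\tilde\lambda)$. Lemma 3.1 with comparison field $\tilde\mu$ gives
$$E_n+c_1\|\nabla(u_h^n-U(\tilde\mu))\|^2\le E_0+Cn_he^{-c/h}=E_0+o(1),\qquad1\le n\le n_h .$$
Now $U(\tilde\mu)\to u$ in $V$, and by (3.5), $\limsup_{h\to0}\|\tilde\mu-\mu\|$ tends to zero with $\varepsilon$. The triangle inequality proves (a).

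(b) For every $\mu\in\Lambda$,
$$|\nabla u_h|-\mu\cdot\nabla u_h\ge\tfrac12|\nabla u_h|\,|\mu-\lambda_h|^2.\tag{3.6}$$
Lemma 3.1 with $\tilde\lambda=\lambda_h$ therefore gives
$$\sum_{n\ge1}\int|\nabla u_h|\,|\lambda_h^n-\lambda_h|^2dx\le C.$$
Choose a closed annulus $K\subset A$ on which $\Phi<t/2$. By Theorem 2.3(b), $|\nabla u_h|\ge e^{-t/(2h)}$ on $K$. Hence $\|\lambda_h^n-\lambda_h\|_{L^2(K)}\le h$ for all but $Ch^{-2}e^{t/(2h)}$ indices. Theorem 2.3(c) completes the proof. □

## 4. The exact Uzawa algorithm

For the exact algorithm we can follow the whole passage from the true stress to the false one. After $e^{t/h}$ steps, the oscillation has entered the plug as far as the radius $r(t)$.

**Theorem 4.1.** *Consider the problem and the meshes of Section 2, and the exact Uzawa algorithm with fixed $0<\rho<2$ and $\lambda_h^0=0$. Let $h\to0$ and $n=n_h\to\infty$, with $h\log n\to t\in[0,\infty]$. Then*
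$$\big\|\lambda_h^n-\lambda-\mathbf 1_{\{r(t)<r<R\}}\,w_h\big\|\to0.\tag{4.1}$$
*Consequently, for an arbitrary sequence $n_h\to\infty$, we have $\lambda_h^{n_h}\to\lambda$ in $L^2$ if and only if $h\log n_h\to0$.*

**Proof.** One step of the algorithm is the map $T\mu=\mathscr P(\mu+\rho\nabla U(\mu))$. The field $\nabla U(\mu)$ is the orthogonal projection of $\sigma-\mu$ onto $\nabla V_h$. Hence $T$ is non-expansive in $L^2$. By Lemma 2.1, it maps $\mathcal S\cap\Lambda$ into itself.

*Step 1: reduction to a symmetric orbit.* Bounded radial fields are gradients of functions in $V$. By induction, for each fixed $i$ the iterate $\lambda_h^i$ converges as $h\to0$ to the radial field given by
$$\lambda^0=0,\qquad\lambda^{i+1}=\mathscr P(\lambda^i+\rho(\sigma-\lambda^i)).$$
These fields satisfy $|\lambda^i-\lambda|\le|1-\rho|^i$ for $i\ge1$.

Given $\varepsilon>0$, fix a large $n_0$. Let $\mu^0$ be a field from Lemma 3.2 that equals $\lambda^\circ$ in $B_{r_2}$, where $r_2$ is close to $R$. By (3.5) we can arrange that $\|\lambda_h^{n_0}-\mu^0\|\le\varepsilon$ and $\|\mu^0-\lambda\|\le\varepsilon$. With $\mu^i=T^i\mu^0$, it follows that
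$$\|\lambda_h^{n_0+i}-\mu^i\|\le\varepsilon\qquad\text{for all }i\ge0 .$$
If $t=0$, Lemma 3.1 gives $\|\mu^{n-n_0}-\mu^0\|^2\le Cne^{-c/h}\to0$, and (4.1) follows. If $t>0$, we also take $r_2>r(t)$. Shifting $n$ by $n_0$ does not change $t$, so it suffices to prove (4.1) for $\mu^n$. From now on $\nu^i$ refers to this orbit.

*Step 2: the region $r>r(t)$.* By (3.2),
$$D(\mu):=\tfrac12\|\nabla U(\mu)\|^2-\tfrac12\|\nabla u_h\|^2=\int\big(|\nabla u_h|-\mu\cdot\nabla u_h\big)dx+\tfrac12\|\nabla(U(\mu)-u_h)\|^2 .$$
The map $T$ is a projected gradient step for $D$, whose gradient is $1$-Lipschitz. Hence
$$D(T\mu)\le D(\mu)-(\rho^{-1}-\tfrac12)\|T\mu-\mu\|^2\qquad(\mu\in\Lambda).$$
Lemma 3.1 with $\tilde\lambda=\lambda_h$ gives $\sum_iD(\mu^i)\le C$, and Lemma 3.2 gives $D(\mu^0)\le Ce^{-c/h}$. Therefore
$$D(\mu^i)\le C\min\big((i+1)^{-1},e^{-c/h}\big).\tag{4.2}$$
On a compact subset $K$ of $\{r(t)<r<R\}$ we have $\max_K\Phi<t$, so $n\min_K|\nabla u_h|\to\infty$. By (3.6), (4.2) and Theorem 2.3(b), $\mu^n-\lambda-w_h\to0$ in $L^2(K)$.

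Also, (4.2) and $\nabla u_h\to\nabla u$ give $\int(|\nabla u|-\mu^n\cdot\nabla u)\,dx\to0$. Hence $\mu^n\to\lambda$ in measure on $\{r>R\}$. All these fields are bounded, so (4.1) holds on $\{r>r(t)\}$.

*Step 3: the region $r<r(t)$.* Fix $r_1<r(t)$ close to $r(t)$. If $t<t_*$, apply Lemma 3.2 with an exponent in $(t,\Phi(r_1))$. If $t\ge t_*$, apply its second case. In both cases, Lemma 3.1 with the resulting comparison field gives
$$\sum_{i<n}\int_{B_{r_1}}|\nu^i|\,dx\le C.\tag{4.3}$$
Define
$$M_s=\sum_{i<n}\int_{L_s}|\nu^i|\,dx,\qquad\Sigma_j=\sum_{s\ge j}M_s,\qquad z^i=\mu^i-\lambda^\circ .$$
Each $z^i$ vanishes in the core, and $z^0=0$ in $B_{r_1}$. Let $j_0$ be the first index with $L_{j_0}\subset B_{r_1}$. We show that $\Sigma_j$ decays geometrically for $j\ge j_0$.

For $j_0\le j\le S-1$, put $O_j=\bigcup_{s\ge j}L_s$. Let $Q_j$ be the orthogonal projector in $L^2(O_j)^2$ onto the orthogonal complement of the restrictions of $\nabla\psi_j,\dots,\nabla\psi_S$. By (2.2), the Gram matrix of these restrictions is $h\mathbf G$, where $\mathbf G$ is tridiagonal with spectrum in a fixed interval $[c,C]$. The series
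$$\mathbf G^{-1}=C^{-1}\sum_{m\ge0}(\mathbf I-\mathbf G/C)^m$$
shows that $|(\mathbf G^{-1})_{ss'}|\le C\vartheta^{|s-s'|}$ for a fixed $\vartheta<1$ (cf. [5]).

The inner product of $z^i$ with $\nabla\psi_j$ over $O_j$ is $O(h)$. For $s>j$, the support of $\nabla\psi_s$ lies in $O_j$, and (4.2) gives
$$(z^i,\nabla\psi_s)=(\nabla(u_h-U(\mu^i)),\nabla\psi_s)=O(e^{-c/h}).$$
Consequently,
$$|z^i-Q_jz^i|\le C\vartheta^{s-j}+Ce^{-c/h}\quad\text{on }L_s,\ s\ge j.\tag{4.4}$$

Since $U(\mu^i)\in W_h$, we have $Q_jz^i=Q_jz^{i+1}+Q_j\nu^i$. Thus
$$\|Q_jz^i\|^2\ge\|Q_jz^{i+1}\|^2+2(Q_jz^{i+1},\nu^i),$$
with norms and inner products over $O_j$. Summing and using $Q_jz^0=0$ gives
$$\sum_{i<n}(Q_jz^{i+1},\nu^i)\le0.$$
On $B_{r_1}$ we have $z^{i+1}\cdot\nu^i\ge(1-|\lambda^\circ|)|\nu^i|\ge3\delta|\nu^i|$ for a fixed $\delta>0$. With (4.4), this yields
$$\sum_{s\ge j}(2\delta-C\vartheta^{s-j})M_s\le0 .$$
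Fix a positive integer $P$ with $C\vartheta^P\le\delta$. Then $\delta\Sigma_{j+P}\le C(\Sigma_j-\Sigma_{j+P})$, that is,
$$\Sigma_{j+P}\le\frac C{C+\delta}\,\Sigma_j .$$

Now take $j=j_0+\lceil h^{-1/2}\rceil$. By (4.3), $\Sigma_j\le Ce^{-c/\sqrt h}$. We have $Q_jz^n=-Q_j\sum_{i<n}\nu^i$, and each $|\nu^i|$ is constant on layers. Hence $\|Q_jz^n\|\le Ch^{-1/2}\Sigma_j\to0$. By (4.4), $\|z^n-Q_jz^n\|_{L^2(O_j)}\le Ch^{1/2}$.

The part of $B_{r_1}$ outside $O_j$ and the core has area $O(h^{1/2})$. It follows that $\mu^n\to\lambda$ in $L^2(B_{r_1})$. Letting $r_1\uparrow r(t)$ proves (4.1).

The last assertion follows by passing to subsequences along which $h\log n_h$ converges in $[0,\infty]$, since $r(t)<R$ for every $t>0$. □

By Theorems 2.3 and 4.1, the iterate with $n=e^{(t+o(1))/h}$ stays a positive distance from $\mathcal M_h$ whenever $0<t<t_*$. The front reaches the discrete plug at $t=t_*$. Table 1 evaluates the formulas for three angles.

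**Table 1.** Limiting size of the discrete plug and the exponent (2.5)

| Angle $2\beta$ | $60^\circ$ | $90^\circ$ | $120^\circ$ |
|---|---|---|---|
| Discrete plug area / true plug area | $3/4$ | $1/2$ | $1/4$ |
| $t_*$ | $\sqrt3\,\pi^2/36$ | $\pi^2/16$ | $\sqrt3\,\pi^2/27$ |

**Remark 4.2.** For right triangles and $N=128$, the leading factor $e^{t_*/h}=e^{\pi N/16}$ is about $8\times10^{10}$. In contrast, the argument of Step 2 gives $\|\nabla(u_h^n-u_h)\|^2\le C/n$ uniformly in $h$. A test on velocity increments with a fixed tolerance, such as the one in [4], therefore stops the exact algorithm after a bounded number of steps and cannot detect the drift. Any number of steps that grows like a power of $1/h$ gives the true stress in the limit, while solving the discrete problem exactly does not.

**Remark 4.3.** The proofs use the symmetry of the mesh outside the core. They show that shape regularity and quasi-uniformity do not guarantee convergence of the plug, or of the stress in $L^2$. They do not determine the limiting rigid zone on unstructured meshes or on the uniform triangulation of a square.

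## References

[1] S. Agmon, Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations, Princeton University Press, Princeton, 1982.

[2] C. Caillaud, A. Chambolle, Error estimates for finite differences approximations of the total variation, IMA J. Numer. Anal. 43 (2023) 692–736.

[3] C. Carstensen, B.D. Reddy, M. Schedensack, A natural nonconforming FEM for the Bingham flow problem is quasi-optimal, Numer. Math. 133 (2016) 37–66.

[4] X.-L. Cheng, W. Han, Inexact Uzawa algorithms for variational inequalities of the second kind, Comput. Methods Appl. Mech. Engrg. 192 (2003) 1451–1462.

[5] S. Demko, W.F. Moss, P.W. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984) 491–499.

[6] G. Duvaut, J.-L. Lions, Inequalities in Mechanics and Physics, Springer-Verlag, Berlin, 1976.

[7] I.A. Frigaard, C. Nouar, On the usage of viscosity regularisation methods for visco-plastic fluid flow computation, J. Non-Newtonian Fluid Mech. 127 (2005) 1–26.

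[8] R. Glowinski, Numerical Methods for Nonlinear Variational Problems, Springer-Verlag, New York, 1984.

[9] T. Gustafsson, P.L. Lederer, Mixed finite elements for Bingham flow in a pipe, Numer. Math. 152 (2022) 819–840.

[10] T. Treskatis, M.A. Moyers-González, C.J. Price, An accelerated dual proximal gradient method for applications in viscoplasticity, J. Non-Newtonian Fluid Mech. 238 (2016) 115–130.

[11] R. Verfürth, A Posteriori Error Estimation Techniques for Finite Element Methods, Oxford University Press, Oxford, 2013.
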